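# Slow $R$-linear convergence of the Barzilai and Borwein method from random starting points after appending a few eigenvalues

Claude

*Autonomous unpublished manuscript*

We show that every symmetric positive definite matrix of large order $n$ has a small extension on which the Barzilai and Borwein (BB) gradient method is slow from most starting points. The extension appends $O(n^{1-\delta})$ eigenvalues, where $\delta>0$ is an absolute constant, and it changes the norm and the condition number by bounded factors. Let $\kappa$ be the new condition number. For a Gaussian right-hand side or initial error, and an exact line search at the first step, the $R$-factor of the method lies between $1-6/\kappa$ and $1-5.8/\kappa$ with probability tending to one. The method is then at most about three times as fast as steepest descent. For discrete Laplacians of bounded degree, $n^{\varepsilon}$ appended eigenvalues suffice for any fixed $\varepsilon>0$. The proof uses an attracting cycle certified by Li, Jiang and Hong with computer assistance.

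*Keywords*: gradient method; $R$-linear convergence; lower bound; random starting point; strictly convex quadratic.

## 1. Introduction

Let $A$ be a real symmetric positive definite matrix with condition number $\kappa$, and consider the problem

$$\min f(x)=\tfrac12x^tAx-b^tx. \tag{1.1}$$

Write $x^*=A^{-1}b$, $g_k=Ax_k-b$ and $R(g)=g^tAg/g^tg$. The method of Barzilai & Borwein (1988), started with an exact line search, is

$$x_{k+1}=x_k-\alpha_k^{-1}g_k,\qquad \alpha_1=R(g_1),\qquad \alpha_{k+1}=R(g_k). \tag{1.2}$$

Raydan (1993) proved that the method converges, and Dai & Liao (2002) proved that it does so $R$-linearly. Dai and Liao doubted that their analysis could be refined to give a better result than that for steepest descent. They left open whether there is theoretical evidence for the observed advantage of the BB method.

The worst case is now understood. Li & Sun (2021) obtained the factor $1-1/\kappa$ and gave starting points with factor $(\kappa-1)/(\kappa+1)$. Yang & Yuan (2026) proved that the latter is the largest possible $R$-factor. These slow starting points form a null set, however, and Li and Sun asked whether generic ones behave much better. They do in two dimensions (see Dai, 2013). In three dimensions, Gu (2026) proved superlinear convergence from a random initial error with probability tending to one as $\kappa\to\infty$, for a fixed and unequal relative spacing of the eigenvalues.

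The closest earlier work is that of Li *et al.* (2026), who found an attracting cycle of period seven for the normalized iteration with four eigenvalues. They deduced that, in every dimension $n\geqslant4$, convergence is only linear on an open set of matrices and starting points. They also observed that the normalized iteration is unchanged by a shift of the spectrum, so factors $1-O(1/\kappa)$ on open sets follow from their work. Their spectra lie near one special configuration, and they give no estimate of the probability of the slow starting points.

In this paper, we prove a lower bound that holds with probability tending to one and leaves all but a vanishing fraction of the spectrum arbitrary. We take

$$g_1=A^qz,\qquad z\text{ a standard Gaussian vector},\qquad 0\leqslant q\leqslant2. \tag{1.3}$$

The case $q=0$ corresponds to $x_1=0$ and a random $b$, and the case $q=1$ to a random error $x_1-x^*$. Given $q$ and any symmetric positive definite $B$ of large order $n$, we construct a deterministic diagonal matrix $E$ of order $O(n^{1-\delta})$, with eigenvalues comparable to $\|B\|_2$. For $A=\operatorname{diag}(B,E)$, the $R$-factor is then at least $1-6/\kappa$ with probability tending to one (Theorem 2.8). Under a moment condition satisfied by discrete Laplacians, the order of $E$ can be reduced to $n^\varepsilon$ (Theorem 2.6 and Corollary 2.7).

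The cycle of Li *et al.* is the destination of our construction. The new part is the route to it from a random point at which the appended components are negligible. Consequences and limitations are discussed in Section 3.

## 2. Convergence analysis

Set $h_1=g_1$ and $h_{k+1}=(A-\alpha_kI)h_k$. Then $h_k$ is a nonzero multiple of $g_k$, so $\alpha_{k+1}=R(h_k)$. Multiplying $A$ by a positive constant multiplies every $\alpha_k$ by that constant, and the length of $g_1$ has no effect on $\alpha_k$. We may therefore normalize $A$ freely. Throughout this section, $C$ and the constants implicit in $O(\cdot)$ are absolute.

As in Akaike (1959), we regard the normalized squared components of the gradient as weights $w_i$ on the eigenvalues $\ell_i$. One BB step acts on the pair formed by $\alpha_k$ and these weights through the map

$$F(a,w)=\left(\sum_i\ell_iw_i,\ \left(\frac{(\ell_i-a)^2w_i}{\sum_j(\ell_j-a)^2w_j}\right)_i\right). \tag{2.1}$$

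We quote the following result from Li *et al.* (2026, Certificate 5.1 and Lemmas 5.2 and 6.3). Its proof uses interval arithmetic.

LEMMA 2.1 There is a number $\bar\lambda_3$ for which the map (2.1), formed with the four points $1,\ 1.8786699041860466,\ \bar\lambda_3,\ 4$, has an orbit of period seven with positive weights and positive denominators. The Jacobian of $F^7$ on this orbit has spectral radius less than one. To ten decimals, $\bar\lambda_3=2.7127814911$, and one point of the orbit has

$$(a,w_1,w_2,w_3)=(1.3334496725,\ 0.8281085984,\ 0.1670430514,\ 0.0047179574). \tag{2.2}$$

The map $F$ commutes with affine changes of the spectral variable. We apply $\lambda\mapsto(\lambda-1)/3$, so that the four points become

$$\ell_1=0,\qquad \ell_2\approx0.2929,\qquad \ell_3\approx0.5709,\qquad \ell_4=1.$$

Denote the transformed orbit by $(a_j,\omega^j)$, where $j$ is taken modulo seven and $j=0$ corresponds to (2.2). Six evaluations of (2.1) give, with errors below $10^{-4}$,

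$$(a_0,\ldots,a_6)=(0.1111,\ 0.0517,\ 0.1358,\ 0.4792,\ 0.7826,\ 0.9748,\ 0.8793). \tag{2.3}$$

We introduce a fifth point $\ell_5=a_0$ and consider matrices

$$A=\operatorname{diag}(A_1,\ \ell_2I_{m_2},\ \ell_3I_{m_3},\ \ell_4I_{m_4},\ \ell_5I_{m_5}), \tag{2.4}$$

where the eigenvalues of $A_1$ lie in $(0,\eta]$. Let $h_{k,i}$ be the $i$th block of $h_k$, and put

$$W_i^k=\|h_{k,i}\|_2^2,\qquad w_i^k=W_i^k/\|h_k\|_2^2,\qquad Y_k=(\alpha_k,w^k),\qquad y_j=(a_j,\omega^j,0).$$

Our first step is to show that the cycle traps the iteration whatever the spectrum of $A_1$ may be.

LEMMA 2.2 There is an absolute constant $\theta_0>0$ such that, if $\eta\leqslant\theta_0$ and $\|Y_{k_0}-y_0\|_2\leqslant\theta_0$, then

$$|\alpha_{k_0+j}-a_j|\leqslant10^{-4}\quad\text{and}\quad w_1^{k_0+7j}\geqslant\tfrac12,\qquad\text{for all }j\geqslant0. \tag{2.5}$$

*Proof.* Form $F$ with all five points. Then $\{y_j\}$ is a periodic orbit, and $F$ is smooth near it. The fifth weight of $F^7(a,w)$ is $w_5(\ell_5-a)^2$ times a smooth function, so its gradient vanishes at $y_0$. In the coordinates $(a,w_1,w_2,w_3,w_5)$, the Jacobian of $F^7$ at $y_0$ thus has a zero last row, and its leading block is similar to the Jacobian in Lemma 2.1. Its spectral radius is therefore less than one.

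It follows that there are a norm $\|\cdot\|_*$ and a number $\chi<1$ such that

$$\|F^7(y)-y_0\|_*\leqslant\chi\|y-y_0\|_* \tag{2.6}$$

on a closed ball $U$ of this norm centred at $y_0$. We take $U$ so small that $F^j(U)$ is within distance $10^{-5}$ of $y_j$ for $0\leqslant j\leqslant6$, and that the denominators in (2.1) are bounded away from zero on these sets.

Now $|\alpha_{k+1}-\sum_i\ell_iw_i^k|\leqslant\eta$. Since $0<\alpha_k\leqslant1$, we also have

$$|W_1^{k+1}-\alpha_k^2W_1^k|\leqslant2\eta W_1^k,\qquad W_i^{k+1}=(\ell_i-\alpha_k)^2W_i^k\quad(i\geqslant2).$$

Hence $Y_{k+1}=F(Y_k)+O(\eta)$ near the cycle. If $Y_k\in U$ and $\eta$ is small, then $Y_{k+j}=F^j(Y_k)+O(\eta)$ for $j\leqslant7$, and (2.6) gives $Y_{k+7}\in U$. Choose $\theta_0$ small enough for this and for $Y_{k_0}\in U$. Since $\omega_1^0>0.8$, induction gives (2.5), after a further reduction of $\theta_0$ if necessary. □

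To enter the trap, both the weights and the delayed quantity $\alpha_k$ must be nearly right. The fifth eigenvalue serves to set $\alpha_k$. We exploit the fact that a dominant component determines two successive Rayleigh quotients before its reduction is felt. The same delay appears in Lemma 2.3 of Dai & Liao (2002) and in the analysis of Dai & Fletcher (2005).

Define positive constants $c_1=1,c_2,c_3,c_4$ by requiring that

$$c_i(\ell_i-\tfrac12\ell_5)^2(\ell_i-\ell_5)^2\quad\text{be proportional to}\quad\omega_i^0,\qquad i=1,\ldots,4. \tag{2.7}$$

LEMMA 2.3 There is an absolute constant $\theta_1\in(0,\theta_0]$ with the following property. Suppose that $\eta\leqslant\theta_1$ and that, for some $s$,

$$|\alpha_s-\tfrac12\ell_5|\leqslant\theta_1,\qquad 0<W_1^s\leqslant\theta_1W_5^s,\qquad \left|\frac{W_i^s}{c_iW_1^s}-1\right|\leqslant\theta_1\quad(i=2,3,4). \tag{2.8}$$

Then $\alpha_s,\alpha_{s+1}\geqslant1/20$ and $\|Y_{s+2}-y_0\|_2\leqslant\theta_0$.

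*Proof.* Put $\beta=W_1^s/W_5^s\leqslant\theta_1$. The first four blocks of $h_s$ have total weight $O(\beta)$, so $\alpha_{s+1}=\ell_5+O(\beta)$.

Step $s$ multiplies each $W_i$ by $(\ell_i-\frac12\ell_5)^2(1+O(\theta_1))$, and all five factors are bounded away from zero. The first four blocks of $h_{s+1}$ therefore still have total weight $O(\beta)$, and $\alpha_{s+2}=\ell_5+O(\beta)$.

Step $s+1$ multiplies $W_i$ by $(\ell_i-\ell_5)^2(1+O(\theta_1))$ for $i\leqslant4$, and it multiplies $W_5$ by $O(\beta^2)$. Thus $W_5^{s+2}/W_1^{s+2}=O(\beta)$. By (2.7) and $\ell_5=a_0$, we obtain $Y_{s+2}=y_0+O(\theta_1)$. As $\frac12\ell_5>1/20$, all the assertions hold when $\theta_1$ is small. □

We now construct the extension. Fix $\gamma,\varepsilon\in(0,1)$ and $q\in[0,2]$. Let $B$ be symmetric positive definite of order $n$, put $r=\lceil\delta\log n\rceil$, and assume that

$$\frac1n\operatorname{tr}\big[p(B/\|B\|_2)^2\big]\geqslant\gamma^r\qquad\text{for every real monic polynomial }p\text{ of degree }r. \tag{2.9}$$

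The number $\delta>0$ will be small in terms of $\gamma$ and $\varepsilon$, and $n$ will then be large in terms of $\gamma$, $\varepsilon$ and $\delta$. In particular, $8\leqslant r\leqslant2\delta\log n$. Finitely many constants $K\geqslant1$ depending only on $\gamma$ will occur, and we take $\delta$ so small that each of them satisfies

$$K^r\leqslant n^{\varepsilon/10}. \tag{2.10}$$

Normalize $\|B\|_2=1$. For polynomials, define $\langle p,\tilde p\rangle=n^{-1}\operatorname{tr}[B^{2q}p(B)\tilde p(B)]$ and $\|p\|^2=\langle p,p\rangle$. If $p$ is monic of degree $d\leqslant r-2$, then $\lambda^{2q}\geqslant\lambda^{2(r-d)}$ on $(0,1]$. Applying (2.9) to $\lambda^{r-d}p$ gives $\|p\|^2\geqslant\gamma^r$.

Consider the deterministic recursion

$$p_1=1,\qquad \sigma_{j+1}=\frac{\langle\lambda p_j,p_j\rangle}{\|p_j\|^2},\qquad \sigma_1=\sigma_2,\qquad p_{j+1}=(\lambda-\sigma_j)p_j. \tag{2.11}$$

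This is the BB method for $B$ with each quadratic form in $z$ replaced by its expectation. Such a replacement is familiar from average-case analysis (see Paquette *et al.*, 2023). Here it must be justified over a number of steps that grows with $n$.

We have $0<\sigma_j\leqslant1$. Hence $|p_j|\leqslant1$ on $[0,1]$, and the ratios $\tau_j=\|p_{j+1}\|/\|p_j\|$ satisfy

$$0<\tau_j\leqslant1,\qquad \prod_{j=1}^{r-2}\tau_j\geqslant\gamma^{r/2}. \tag{2.12}$$

The interval $[r/4,r-2]$ contains at least $r/2$ integers. By (2.12), one of them, say $t$, has $\tau_t\geqslant\gamma$. Define $\eta$ by

$$n\eta^{2(t+q)}=n^{\varepsilon/2}. \tag{2.13}$$

Since $r/4\leqslant t+q\leqslant r$, we have

$$e^{-2/\delta}\leqslant\eta\leqslant e^{-1/(8\delta)}. \tag{2.14}$$

Thus $\eta$ is bounded below independently of $n$, while the choice of $\delta$ makes $\eta/\gamma$ as small as we need. In particular, we take $\eta\leqslant\min\{\theta_1,1/2000\}$.

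Let $A$ be the matrix (2.4) with $A_1=\eta B$. Put

$$P_j(\lambda)=\prod_{l<j}(\lambda-\eta\sigma_l),\qquad u_j=P_j(A)g_1.$$

Under (1.3), the expected squared norms of the blocks $u_{j,i}$ of $u_j$ are

$$V_1^j=n\eta^{2(q+j-1)}\|p_j\|^2,\qquad V_i^j=m_i\ell_i^{2q}P_j(\ell_i)^2\quad(i\geqslant2).$$

We choose the multiplicities

$$m_i=\left\lceil\frac{c_iV_1^{t+1}}{\ell_i^{2q}P_{t+1}(\ell_i)^2}\right\rceil\quad(i=2,3,4),\qquad m_5=\left\lceil\frac{V_1^t}{\ell_5^{2q}P_t(\ell_5)^2}\right\rceil. \tag{2.15}$$

For $i\geqslant2$ we have $0.1\leqslant\ell_i-\eta\sigma_l\leqslant1$, so the denominators in (2.15) lie in $[100^{-r},1]$. By (2.13), the four fractions lie between $K^{-r}n^{\varepsilon/2}$ and $K^r\eta^{-2}n^{\varepsilon/2}$. For large $n$, it follows from (2.10) and (2.14) that

$$m_i\geqslant n^{2\varepsilon/5},\qquad m_2+m_3+m_4+m_5\leqslant n^\varepsilon. \tag{2.16}$$

Set $\xi=n^{-3\varepsilon/20}$, which is at most $\eta$ for large $n$. Each fraction in (2.15) exceeds $1/\xi$, and so

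$$1\leqslant\frac{V_5^t}{V_1^t}\leqslant1+\xi,\qquad 1\leqslant\frac{V_i^{t+1}}{c_iV_1^{t+1}}\leqslant1+\xi\quad(i=2,3,4). \tag{2.17}$$

The next lemma contains the only probabilistic estimate that we need.

LEMMA 2.4 With probability at least $1-\exp(-n^{\varepsilon/11})$, we have for all $j\leqslant t+1$ and $i\leqslant5$ that

$$\left|\frac{\|u_{j,i}\|_2^2}{V_i^j}-1\right|\leqslant\xi,\qquad |R(u_{j,1})-\eta\sigma_{j+1}|\leqslant4\eta\xi, \tag{2.18}$$

where the Rayleigh quotient of a first block is taken with $A_1$.

*Proof.* Let $M$ be symmetric of order $d$ with eigenvalues in $[0,1]$, and let $0<s\leqslant1$. Lemma 1 of Laurent & Massart (2000) implies, for a standard Gaussian vector $z$, that

$$\Pr\big(|z^tMz-\operatorname{tr}M|>sd\big)\leqslant2\exp(-s^2d/16).$$

For the first block, use $s=n^{-1/4}$ with $M=B^{2q}p_j(B)^2$ and with $M=B^{2q+1}p_j(B)^2$. After division by $n\|p_j\|^2$, both errors are at most $n^{-1/4}\gamma^{-r}\leqslant\xi$. This gives the first inequality for $i=1$, and also the second because $2\xi/(1-\xi)\leqslant4\xi$.

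For the other blocks, use $M=I_{m_i}$ and $s=\xi$. By (2.16), the total probability of failure is at most

$$4r\exp(-n^{1/2}/16)+8\exp(-n^{\varepsilon/10}/16),$$

which is below $\exp(-n^{\varepsilon/11})$ for large $n$. □

Let $\lambda_1$ be the smallest eigenvalue of $A$, and let $d_1^k$ be the coefficient of $g_k$ along a fixed unit eigenvector for $\lambda_1$. We can now follow the actual iteration up to the trap.

LEMMA 2.5 If (2.18) holds, then (2.8) holds with $s=t+1$, and

$$|d_1^{t+1}|\geqslant n^{-\varepsilon/10}|d_1^1|. \tag{2.19}$$

*Proof.* Put $\rho_j=\sum_{i\geqslant2}V_i^j/V_1^j$. For $i\geqslant2$ and $j\leqslant t$,

$$\frac{V_i^j}{V_1^j}\leqslant100\eta^2\tau_j^2\,\frac{V_i^{j+1}}{V_1^{j+1}}. \tag{2.20}$$

By (2.17) and (2.20), $V_i^t/V_1^t=O(\eta^2)$ for $i=2,3,4$. Hence $\rho_t\leqslant2$, and

$$\rho_j\leqslant2(100\eta^2)^{t-j}\prod_{l=j}^{t-1}\tau_l^2,\qquad j<t. \tag{2.21}$$

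We measure the departure from the deterministic recursion by

$$\tilde e_j=\max_i\frac{\|h_{j,i}-u_{j,i}\|_2}{\|u_{j,i}\|_2},\qquad e_j=\max\left\{\tilde e_j,\ \frac{|\alpha_j-\eta\sigma_j|}{\eta}\right\}.$$

Suppose that $j\leqslant t$ and $e_j\leqslant\frac12$, and consider the identity

$$h_{j+1}-u_{j+1}=(A-\alpha_jI)(h_j-u_j)+(\eta\sigma_j-\alpha_j)u_j.$$

Its first block has norm at most $3\eta e_j\|u_{j,1}\|_2$, while (2.18) gives $\|u_{j+1,1}\|_2\geqslant\frac12\eta\tau_j\|u_{j,1}\|_2$. For $i\geqslant2$, its $i$th block has norm at most $2e_j\|u_{j,i}\|_2$, while $\|u_{j+1,i}\|_2\geqslant0.1\|u_{j,i}\|_2$. Therefore

$$\tilde e_{j+1}\leqslant20e_j/\tau_j. \tag{2.22}$$

The unit vectors along $h_{j,1}$ and $u_{j,1}$ differ by at most $2\tilde e_j$, so $|R(h_{j,1})-R(u_{j,1})|\leqslant4\eta\tilde e_j$. In addition,

$$0\leqslant R(h_j)-R(h_{j,1})\leqslant\sum_{i\geqslant2}W_i^j/W_1^j\leqslant C\rho_j. \tag{2.23}$$

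With $\varphi_j=\xi+\rho_j/\eta$, these estimates and (2.18) yield

$$|\alpha_{j+1}-\eta\sigma_{j+1}|\leqslant C\eta(\tilde e_j+\varphi_j). \tag{2.24}$$

The derivation of (2.24) uses only $\tilde e_j\leqslant\frac12$. Since $\tilde e_1=0$, $\alpha_1=\alpha_2$ and $\sigma_1=\sigma_2$, it also bounds $e_1$. Thus there is an absolute constant $C_1\geqslant1$ such that

$$e_1\leqslant C_1\varphi_1,\qquad e_{j+1}\leqslant\frac{C_1}{\tau_j}(e_j+\varphi_j)\quad\text{if }j<t\text{ and }e_j\leqslant\tfrac12. \tag{2.25}$$

Let $G_j=\prod_{l=j}^{t-1}(C_1/\tau_l)$. From (2.10), (2.12) and (2.21),

$$G_j\xi\leqslant C_1^r\gamma^{-r/2}\xi\leqslant n^{-\varepsilon/20},\qquad G_j\rho_j\leqslant2(100C_1\eta^2)^{t-j}.$$

For small $\eta$ and large $n$, it follows that

$$\sum_{j<t}G_j\varphi_j\leqslant rn^{-\varepsilon/20}+400C_1\eta\leqslant C\eta.$$

Induction in (2.25) now gives

$$e_j\leqslant(C_1+1)\sum_{l<t}G_l\varphi_l\leqslant C\eta\leqslant\tfrac12,\qquad\text{for all }j\leqslant t. \tag{2.26}$$

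Since $\tau_t\geqslant\gamma$, relation (2.22) also gives $\tilde e_{t+1}=O(\eta/\gamma)$.

We next verify (2.8). By (2.17), (2.18) and (2.26), the first and fifth blocks of $h_t$ each have weight $\frac12+O(\eta)$, and the others have weight $O(\eta^2)$. Hence $\alpha_{t+1}=\frac12\ell_5+O(\eta)$. Using (2.20) and the bound on $\tilde e_{t+1}$ as well, we get

$$\frac{W_1^{t+1}}{W_5^{t+1}}=O(\eta^2),\qquad \frac{W_i^{t+1}}{c_iW_1^{t+1}}=1+O(\eta/\gamma)\quad(i=2,3,4).$$

So (2.8) holds when $\eta/\gamma$ is small.

It remains to prove (2.19). Let $j<t$, so that $\alpha_j,\alpha_{j+1}\in[\lambda_1,2\eta]$. Every eigenvalue $\lambda$ of $A_1$ satisfies

$$(\lambda-\alpha_j)^2(\lambda-\alpha_{j+1})^2\leqslant(2\eta)^3\big[(\lambda-\lambda_1)+(\alpha_{j+1}-\lambda_1)\big].$$

Average this inequality with the squared components of $h_{j,1}$, and use $R(h_{j,1})\leqslant\alpha_{j+1}$ from (2.23). We obtain $W_1^{j+2}/W_1^j\leqslant16\eta^3(\alpha_{j+1}-\lambda_1)$. By (2.18) and the bounds on $\tilde e_j$ and $\tilde e_{j+2}$, the left side is at least $C^{-1}\eta^4\tau_j^2\tau_{j+1}^2$. Consequently

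$$1-\lambda_1/\alpha_{j+1}\geqslant C^{-1}\tau_j^2\tau_{j+1}^2.$$

Since $\alpha_1=\alpha_2$, it follows from (2.12) and (2.10) that

$$\prod_{j=1}^t(1-\lambda_1/\alpha_j)\geqslant C^{-r}\gamma^{3r}\geqslant n^{-\varepsilon/10},$$

which proves (2.19). □

Putting the lemmas together gives the lower bound under the moment condition.

THEOREM 2.6 For $\gamma,\varepsilon\in(0,1)$ there is $\delta_0>0$, and for each $\delta\in(0,\delta_0]$ there is $n_0$, such that the following holds. Let $q\in[0,2]$, and let $B$ be a symmetric positive definite matrix of order $n\geqslant n_0$ that satisfies (2.9) with $r=\lceil\delta\log n\rceil$.

Then there is a diagonal matrix $E$ of order at most $n^\varepsilon$, with four distinct eigenvalues, all in $[\|B\|_2,\,e^{2/\delta}\|B\|_2]$, that has the following property. Let $A=\operatorname{diag}(B,E)$ have condition number $\kappa$, and apply the method (1.2) with the start (1.3). With probability at least $1-\exp(-n^{\varepsilon/11})$,

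$$\alpha_k\geqslant\|A\|_2/20,\qquad\text{for all }k\geqslant\delta\log n, \tag{2.27}$$

$$\|g_k\|_2\geqslant|d_1^k|\geqslant n^{-\varepsilon}\left(1-\frac6\kappa\right)^k|d_1^1|,\qquad\text{for all }k\geqslant1, \tag{2.28}$$

and

$$1-\frac6\kappa\leqslant\liminf_{k\to\infty}\|g_k\|_2^{1/k}\leqslant\limsup_{k\to\infty}\|g_k\|_2^{1/k}\leqslant1-\frac{5.8}\kappa. \tag{2.29}$$

*Proof.* The required matrix is the one constructed above, multiplied by $\|B\|_2/\eta$. The assertions about $E$ follow from (2.14) and (2.16). We continue to work with the normalized matrix, for which $\|A\|_2=1$ and $\lambda_1=1/\kappa\leqslant1/2000$.

Assume that (2.18) holds and that $d_1^1\neq0$, the latter being true almost surely. By Lemmas 2.5, 2.3 and 2.2, relation (2.5) holds with $k_0=t+3$, and $\alpha_k\geqslant1/20$ for all $k\geqslant t+1$. Since $t+1\leqslant r-1<\delta\log n$, this proves (2.27).

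By (2.3) and (2.5),

$$41\leqslant\sum_{j=k}^{k+6}\alpha_j^{-1}\leqslant41.5,\qquad k\geqslant k_0.$$

Hence every $\lambda\in(0,1/2000]$ satisfies

$$(1-6\lambda)^7\leqslant1-41.5\lambda\leqslant\prod_{j=k}^{k+6}\left(1-\frac\lambda{\alpha_j}\right)\leqslant e^{-41\lambda},\qquad k\geqslant k_0. \tag{2.30}$$

The sequence $|d_1^k|$ is nonincreasing. Apart from the first $t$ steps and the complete groups of seven steps counted from $k_0$, at most eight factors enter $d_1^k/d_1^1$. Their product is at least $(1-20\eta)^8\geqslant\frac12$. Thus (2.19) and (2.30) give (2.28), and with it the lower bound in (2.29).

For the upper bound, (2.30) shows that each group of seven steps multiplies the norm of the first block of $g_k$ by at most $e^{-41/\kappa}$. At the indices $k_0+7j$, this block carries at least half of $\|g_k\|_2^2$. Each intermediate step multiplies $\|g_k\|_2$ by at most $19$. The upper limit is therefore at most $e^{-41/(7\kappa)}\leqslant1-5.8/\kappa$. □

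Condition (2.9) can be checked from the sparsity pattern. The following class includes the standard finite difference Laplacians with Dirichlet conditions.

COROLLARY 2.7 Fix $\Delta\geqslant2$ and $\varepsilon\in(0,1)$. Let $B=L+D$, where $L$ is the Laplacian of a connected graph with $n$ vertices and degrees at most $\Delta$, and $D\neq0$ is diagonal with entries in $[0,\Delta]$. There is $\delta=\delta(\Delta,\varepsilon)>0$ such that the conclusions of Theorem 2.6 hold for all $n\geqslant n_0(\Delta,\varepsilon)$.

*Proof.* The matrix $B$ is positive definite and $\|B\|_2\leqslant3\Delta$. Put $\gamma=(3\Delta)^{-2}$, and take $\delta\leqslant\delta_0$ so small that $\Delta^r<n$ for large $n$. Every vertex $j$ then has a vertex $i$ at distance exactly $r$.

If $p$ is monic of degree $r$, only its leading term contributes to the $(i,j)$ entry of $p(B/\|B\|_2)$. That entry equals $(-\|B\|_2)^{-r}$ times the number of shortest paths from $j$ to $i$. Each column thus has squared norm at least $\gamma^r$, which gives (2.9). □

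Finally, the moment condition can be removed at the cost of appending more eigenvalues.

THEOREM 2.8 There are absolute constants $\delta>0$, $C_0$ and $n_0$ such that the following holds. For every $q\in[0,2]$ and every symmetric positive definite $B$ of order $n\geqslant n_0$, there is a diagonal matrix $E$ of order at most $4n^{1-\delta}$, with eigenvalues in $[\frac12\|B\|_2,\,C_0\|B\|_2]$, for which the method (1.2) applied to $A=\operatorname{diag}(B,E)$ with the start (1.3) satisfies (2.29) with probability at least $1-\exp(-n^{1/22})$.

*Proof.* In Theorem 2.6, take $\varepsilon=\frac12$, $\gamma=1/200$ and $\delta=\min\{\delta_0,\frac12\}$. Normalize $\|B\|_2=1$ and let $M=\lceil\log n\rceil$. Let $D$ be the diagonal matrix in which each of the $M$ Chebyshev nodes of $[\frac12,1]$ occurs $\lceil n^{1-\delta}/M\rceil$ times. For large $n$, the matrix $B'=\operatorname{diag}(B,D)$ has order $n'\leqslant n+2n^{1-\delta}\leqslant2n$, and $r=\lceil\delta\log n'\rceil<M$.

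Let $p$ be monic of degree $r$. Gauss–Chebyshev quadrature is exact for $p^2$, so the average of $p^2$ over the nodes equals its integral against the arcsine distribution on $[\frac12,1]$. The monic Chebyshev polynomial minimizes this integral, with value $2\cdot64^{-r}$. Since $n^\delta\leqslant e^r$,

$$\frac1{n'}\operatorname{tr}\big[p(B')^2\big]\geqslant\frac{n^{1-\delta}}{2n}\cdot2\cdot64^{-r}\geqslant(64e)^{-r}\geqslant\gamma^r.$$

Theorem 2.6 therefore applies to $B'$ and supplies a matrix $E'$ of order at most $\sqrt{2n}$. Take $E=\operatorname{diag}(D,E')$ and $C_0=e^{2/\delta}$. □

## 3. Some discussions

The results above limit the improvements that can be made to the theorem of Dai & Liao (2002) by discarding unlikely starting points. On the event in Theorem 2.8, an estimate $\|g_k\|_2\leqslant\text{const}\cdot c^k$ requires $c\geqslant1-6/\kappa$, even if the constant depends on the starting point. Likewise, their halving inequality $\|g_{k+m}\|_2\leqslant\frac12\|g_k\|_2$ can hold for all $k$ only if $m\geqslant\kappa/9$. The dimension $n_0$ does not depend on $\kappa$, so these conclusions apply to arbitrarily ill-conditioned problems of one fixed large size.

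Steepest descent has $R$-factor at most $(\kappa-1)/(\kappa+1)$ from every starting point. Measured by the logarithm of the $R$-factor, the BB method is therefore at most $3.01$ times as fast on our examples. The conjugate gradient method retains its usual bound, of order $\sqrt\kappa$ iterations per digit.

The extension also preserves any limiting eigenvalue distribution of a sequence of matrices $B$, and it preserves the order of their condition numbers. Hence no hypothesis on these two features alone can guarantee, with probability bounded away from zero, an $R$-factor of better order than that of steepest descent.

Barzilai and Borwein's second choice is

$$\alpha_{k+1}=\frac{g_k^tA^2g_k}{g_k^tAg_k}. \tag{3.1}$$

If it is started with $\alpha_1=\alpha_2$, the vectors $A^{1/2}g_k$ follow the gradient recursion of (1.2). Replacing $q$ by $q+\frac12$ in the construction shows that Theorems 2.6 and 2.8 and Corollary 2.7 also hold for (3.1) when $0\leqslant q\leqslant\frac32$. This range contains both random right-hand sides and random initial errors.

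Several restrictions should be kept in mind. The results concern the unmodified method in exact arithmetic. The matrix $E$ depends on $B$, on $q$ and on the choice of stepsize formula, although not on the random vector. The constants $\delta$, $C_0$ and $n_0$ depend on the size of the basin of the cycle in Lemma 2.1. We have not computed them, and we expect $C_0$ and $n_0$ to be very large.

Finally, the appended eigenvalues are separated by gaps from the rest of the spectrum, and we make no claim about the speed of the method on $B$ itself. The analysis leaves open whether the BB method is typically of better order than steepest descent when the eigenvalues fill an interval with no outliers. Corollary 2.7 shows that a proof for discrete Laplacians would have to use a property that $n^\varepsilon$ outliers of comparable size can destroy.
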